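# Logarithmic width is necessary for arbitrarily small test error near initialization: sharp thresholds for shallow ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji and Telgarsky showed that a two-layer ReLU network of width polylogarithmic in the sample size and in $1/\epsilon$ can reach test error $\epsilon$ while staying close to its initialization. On their main example, the noisy 2-XOR distribution in dimension $d$, they placed the width at which the tangent features become separable between $\sqrt d$ and $d^3$. We show that it is $\Theta(d^2)$. More generally, for any even label of threshold degree $k$ on a fixed number of coordinates, Gaussian tangent features admit a classifier of error $\epsilon$ exactly when the width reaches $\Theta(d^{k-1}\min\{\ln(1/\epsilon),d\})$. The lower bound is for the zero-one loss, with no restriction on norms or margins. For the network itself on noisy 2-XOR, with each neuron within distance $\rho\in[1,d^{0.49}]$ of its initial value and $\epsilon\le d^{-2}$, the threshold is $\Theta(d^2\min\{\ln(1/\epsilon),d\}/\rho^4)$. In terms of the kernel margin $\gamma$, fitting all $n$ points within unit distance of initialization takes width $\Theta(\gamma^{-2}\ln n)$.

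## 1 Introduction

An analysis based on the neural tangent kernel (NTK) (Jacot et al., 2018) first finds a good predictor near the random initialization, and then shows that gradient descent competes with it. Ji and Telgarsky (2020) carried this out for classification at width $O((\ln(n/\delta)+\ln^2(1/\epsilon))/\gamma^8)$. Here $n$ is the sample size, $\delta$ the failure probability, and $\gamma$ the separation margin of the limiting kernel.

Any improvement of this kind of analysis must stop at the width where good predictors cease to exist. Ji and Telgarsky examined that limit on the noisy 2-XOR distribution of Wei et al. (2019), which has $n=2^d$ points and $\gamma=\Theta(1/d)$. Their Proposition 5.4 shows that separating the tangent features requires width $\Omega(\sqrt d)$, and their Lemma 2.3 shows that $O(d^3)$ suffices. The lower bound uses only four points, so it cannot detect whether higher accuracy requires more width.

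**Our contributions.** We determine this limit up to constant factors, for noisy 2-XOR and for a general family that includes sparse parities of even order. Put $L=\min\{\ln(1/\epsilon),d\}$.

- **Section 2** treats the tangent features. For a label of threshold degree $k$, the width needed for error $\epsilon$ is $\Theta(d^{k-1}L)$ (Theorem 2.1). The width needed to separate a large i.i.d. sample grows as $\ln n$ (Corollary 2.2).
- **Section 3** treats the network without linearization. On noisy 2-XOR, width $m$ and movement $\rho$ trade off as $m\rho^4=\Theta(d^2L)$ (Theorem 3.1).
- **Section 4** proves both lower bounds. It constructs a distribution of inputs under which all neurons are biased at once, in directions of our choice, even when there are far more neurons than coordinates.
- **Section 5** lists open problems.

### 1.1 Related work

The closest work is that of Munteanu et al. (2022). On a planar dataset, they show that any network needs width $\Omega(\gamma^{-1})$, and that separability of the tangent features needs $\Omega(\gamma^{-1}\ln n)$. They prove a bound quadratic in $1/\gamma$ only for the particular separator used by Ji and Telgarsky, and ask whether better separators exist in higher dimension. Theorem 2.1 gives $\Omega(\gamma^{-2})$ against all separators. On the algorithmic side, width $\widetilde O(\gamma^{-2})$ suffices with a coupled initialization (Munteanu et al., 2022), or when both layers are trained under a different scaling (Telgarsky, 2022). Our results concern which predictors exist near initialization, and do not analyze a training trajectory.

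Ghorbani et al. (2021) show that, for the squared loss on the sphere, finite-width tangent features behave like polynomials whose degree is set by the width. Other lower bounds for random features use the squared or hinge loss, sometimes with a norm constraint (Yehudai and Shamir, 2019; Daniely and Malach, 2020; Hsu et al., 2021). Kamath et al. (2020) formulate such arguments in terms of the dimension of the feature space, and explain why the zero-one loss is harder. The factor $L$ cannot come from dimension alone. Indeed, $O(d^k)$ monomials classify our tasks perfectly wherever the relevant coordinates lie, whereas we show that $\Omega(d^{k+1})$ tangent features are needed.

Dirksen et al. (2022) and Liu and Yang (2026) study the separation of general sets by random ReLU layers. The latter give a lower bound of the order of the squared Gaussian width, which is at most $d$.

Several ingredients of our proof are borrowed. Dual witnesses for threshold degree go back to Aspnes et al. (1994). Near-orthogonality of the high-degree parts of random neurons is central in Ghorbani et al. (2021). Our input distributions are mixtures of Riesz products, the classical tool for Sidon-type inequalities. We analyze them using the correction of almost independent bits due to Alon et al. (2003), and a Fourier and Taylor argument in the style of Diakonikolas et al. (2010).

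### 1.2 Notation

The network is
$$f(x;W,a)=\frac1{\sqrt m}\sum_{s=1}^m a_s\langle w_s,x\rangle_+,\qquad z_+=\max\{z,0\},$$
initialized with independent $w_{s,0}\sim\mathcal N(0,I_d)$ and uniform signs $a_s$. A *tangent predictor* is a function
$$F_V(x)=\sum_{s=1}^m\langle V_s,x\rangle\,\mathbf 1[\langle w_{s,0},x\rangle>0],\qquad V\in\mathbb R^{m\times d}.$$
These are the linear functions of $\nabla_Wf(x;W_0,a)$. By homogeneity they also include the first-order Taylor model of $f$ in both layers. We write $\operatorname{err}(F)=\mathbb P(yF(x)\le0)$.

A *task* consists of a finite set $U=-U\subset\mathbb R^r$ of vectors of equal length, together with a nonconstant label $y_u=y_{-u}\in\{\pm1\}$. The input is $x=(u,\xi)$, uniform on $U\times\{\pm1\}^N$ with $N=d-r$. Normalizing $x$ changes no classification, so we omit it. Noisy 2-XOR is the task with label $+1$ on $\pm e_1$ and label $-1$ on $\pm e_2$.

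The *threshold degree* $k$ is the least degree of a polynomial $P$ with $y_uP(u)>0$ on $U$. Taking the even part of $P$ shows that $k$ is even and $k\geq2$. Multiplying its terms by powers of $\|u\|^2$, suitably scaled, makes $P$ homogeneous. Noisy 2-XOR has $k=2$.

Constants $c,C>0$ depend only on the task and may change from line to line. We make no attempt to optimize them. Throughout, $d$ is sufficiently large, and $o(1)$ is uniform in all other parameters as $d\to\infty$. Norms $\|\cdot\|_{L^p}$ of functions of $\xi$ refer to the uniform measure.

## 2 Tangent features

**Theorem 2.1.** *For every task of threshold degree $k$ there are $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\in[0,\epsilon_0]$, $\delta\in(0,1)$ and $L=\min\{\ln(1/\epsilon),d\}$.*

*(a) If $m\le c\,d^{k-1}L$, then with probability $1-o(1)$ every $V$ has $\operatorname{err}(F_V)>\epsilon$.*

*(b) If $m\ge C\,d^{k-1}(L+\ln(1/\delta))$, then with probability at least $1-\delta$ some $V$ has $\operatorname{err}(F_V)\le\epsilon$.*

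Thus between widths $Cd^{k-1}$ and $cd^k$, the best achievable error is $\exp(-\Theta(m/d^{k-1}))$. It becomes zero at width $\Theta(d^k)$. For noisy 2-XOR this last threshold is $\Theta(\gamma^{-2})$; the estimate $\gamma=\Theta(1/d)$ is checked in Appendix A.

The logarithm also appears for training sets.

**Corollary 2.2.** *Draw $n\ge d^{2k+3}$ i.i.d. examples. With probability $1-o(1)$, their tangent features are not separable if $m\le c\,d^{k-1}\min\{\ln n,d\}$, and are separable if $m\ge C\,d^{k-1}\min\{\ln n,d\}$.*

Part (b) and the corollary are proved in Appendix A.

## 3 Networks near initialization

A network near initialization need not be a tangent predictor, since its activation patterns can change. The next result allows these changes to be chosen adversarially.

**Theorem 3.1.** *Consider noisy 2-XOR. Let $1\le\rho\le d^{0.49}$ and $\epsilon\in[0,d^{-2}]$, let $L,\delta$ be as above, and put $\mathcal W_\rho=\{W:\max_s\|w_s-w_{s,0}\|\le\rho\}$.*

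*(a) If $m\le c\,d^2L/\rho^4$, then with probability $1-o(1)$ every $W\in\mathcal W_\rho$ and every $a\in\mathbb R^m$ give $\operatorname{err}(f(\cdot;W,a))>\epsilon$.*

*(b) If $m\ge C\,d^2(L+\ln(1/\delta))/\rho^4$, then with probability at least $1-\delta$ some $W\in\mathcal W_\rho$ gives error at most $\epsilon$ with the initial signs $a$.*

The iterates in Theorem 2.2 of Ji and Telgarsky (2020) lie in $\mathcal W_1$. By part (a), any training method with this property needs width $\Omega(\gamma^{-2}\ln(1/\epsilon))$ for $2^{-d}\le\epsilon\le d^{-2}$. It needs $\Omega(\gamma^{-2}\ln n)$ to fit all $n=2^d$ points. At the other extreme, a network of width $\operatorname{polylog}(d)$ and error $d^{-2}$ must move some neuron by more than $d^{0.49}$, while the initial length of a neuron is about $\sqrt d$.

Part (b) is proved in Appendix A.

## 4 Lower bound analysis

We prove Theorems 2.1(a) and 3.1(a) together, calling them cases (T) and (N). To see the plan, suppose that all neurons have coefficients of unit size.

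1. An accurate classifier has magnitude $O(Dm)$, where $D$ is the correlation that one neuron can have with the label. This remains true under input distributions of relative entropy $O(L)$ of the kind we construct.
2. One such distribution makes the magnitude $\Omega(\sqrt{Lm})$.

Together these force $m=\Omega(L/D^2)$.

### 4.1 Properties at initialization

By Gordan's theorem of the alternative, there is a probability vector $q$ on $U$ such that
$$\sum_u q_uy_uP(u)=0\qquad\text{whenever }\deg P<k.\tag{1}$$
Symmetrize it so that $q_u=q_{-u}$, and let $U_0$ be its support. Only inputs with $u\in U_0$ are used below. Set
$$\ell=10^4k,\qquad K=2\ell+5,\qquad\mu=d^{-1/200},\qquad T=\ln d.$$
Until the last step of the proof, assume
$$L\geq1,\qquad Ld^{1/50}\le m\le d^{k+1}.\tag{2}$$
Split the $N$ noise coordinates into $K$ blocks whose sizes differ by at most one. A superscript $I$ denotes restriction to block $I$, and $\mathbb E_I$ averages uniformly over that block.

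Write $w_s=\sqrt{N/K}\,(b_s,g_s)$ with $b_s\in\mathbb R^r$, where $w_s=w_{s,0}$ in case (T). Put $Z_s=\langle b_s,u\rangle+\langle g_s,\xi\rangle$. Up to a positive factor, the predictor is $F=\sum_sF_s$, with the following notation.

| Case | Neuron $F_s$ | Size $\alpha_s$ | $D$ |
|---|---|---|---|
| (T) | $(\langle p_s,u\rangle+\langle v_s,\xi\rangle)\mathbf 1[Z_s>0]$ | $\Vert(p_s,v_s)\Vert$ | $d^{-(k-1)/2}$ |
| (N) | $a_s(Z_s)_+$ | $\lvert a_s\rvert$ | $\rho^2/d$ |

In case (T) we project $p_s$ onto $\operatorname{span}U_0$, which changes nothing for $u\in U_0$.

Let $B_s$ be one plus the norm of the first $r$ coordinates of $w_{s,0}$. Define a unit vector $\lambda\in\mathbb R^m$ by $\lambda_s\propto B_s^k$. Let $M_{sj}$ be the sign of the $j$-th noise coordinate of $w_{s,0}$.

**Lemma 4.1.** *With probability $1-o(1)$, the following hold for all $W\in\mathcal W_{d^{0.49}}$, all blocks $I$ and all $s\ne s'$.*

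*(a) The numbers $|\|g_s^I\|^2-1|$, $|\langle g_s^I,g_{s'}^I\rangle|$, $\|g_s\|_\infty$ and $\|b_s\|$ are at most $\mu$.*

*(b) $\langle M_s^I,g_s^I\rangle\ge c\sqrt d$, and at least $cd$ entries of $g_s^I$ have magnitude in $[c/\sqrt d,C/\sqrt d]$.*

*(c) $cB_s^k/\sqrt m\le\lambda_s\le T^k/\sqrt m$, and $\|\operatorname{diag}(\lambda)M\|_{\rm op}\le C(1+\sqrt d\|\lambda\|_\infty)$.*

We work on this event from now on. If $I'$ is a block with at most one coordinate removed, part (a) gives
$$\prod_{j\in I'}|\cos(tg_{sj})|\le e^{-t^2/3}\qquad(|t|\le T).\tag{3}$$

Define band-limited versions of the step function and the ReLU by
$$S(z)=\frac12+\frac1\pi\int_0^T\frac{\sin tz}t\,dt,\qquad R(z)=\frac z2+\frac1{\pi T}+\frac1\pi\int_0^T\frac{1-\cos tz}{t^2}\,dt.\tag{4}$$
They satisfy $R'=S$ and $R(z)=zS(z)+\cos(Tz)/(\pi T)$. Let $\widetilde F=\sum_s\widetilde F_s$ be obtained from $F$ by substituting $S$ for the step function and $R$ for the ReLU. Put
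$$H=D\sqrt m\sum_s\lambda_s\alpha_s.$$

The next lemma says that averaging over one block makes this substitution harmless, and leaves little correlation with the label.

**Lemma 4.2.** *With probability $1-o(1)$, for every predictor $F$ and block $I$, pointwise,*
$$|\mathbb E_I(F-\widetilde F)|\le CH\qquad\text{and}\qquad\Big|\sum_uq_uy_u\,\mathbb E_IF(u,\cdot)\Big|\le CH.$$

To handle constant $\epsilon$, we also need to know that a tangent predictor cannot concentrate on a small set.

**Lemma 4.3.** *With probability $1-o(1)$, every tangent predictor satisfies $\|F(u,\cdot)\|_{L^2}\le C\|F(u,\cdot)\|_{L^1}$ for all $u\in U_0$.*

These three lemmas are proved in Appendix B.

### 4.2 Biasing all neurons at once

Call a distribution of $\xi$ *admissible* if some block is uniform and independent of the other coordinates.

**Proposition 4.4.** *For every predictor $F$ there are $u\in U_0$ and an admissible distribution $\nu$ such that*
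$$|\mathbb E_\nu\widetilde F(u,\cdot)|\ge c\sqrt L\sum_s\lambda_s\alpha_s,$$
*and the density of $\nu$ has $L^p$ norm at most $e^{pL/32}$ for every $p\ge1$.*

We use two *layouts*, which select the first or the last $\ell+2$ blocks. Write the selected blocks as $\xi'=(\zeta^1,\dots,\zeta^\ell,\omega,\eta)$ and the remaining coordinates as $\xi^0$. Other vectors are split in the same way. Let $\tau=\tau_0\sqrt{L/d}$, where $\tau_0\le1/4$ is a small constant, and define
$$h_s(\zeta)=\prod_{l=1}^\ell\sin\langle g_s^l,\zeta^l\rangle,\qquad\beta_j(\sigma)=\tau\sin\Big(\sum_s\lambda_sM_{sj}\sigma_s\Big).$$
Given $\chi\in\{\pm1\}^m$, let $\nu_\chi$ be the law of $\xi'$ generated as follows.

1. Draw $\zeta$ and $\eta$ uniformly and independently.
2. Given these, draw independent signs $\sigma_s$ with means $\chi_sh_s(\zeta)$.
3. Given these, draw independent signs $\omega_j$ with means $\beta_j(\sigma)$.

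The sign $\sigma_s$ is correlated with the input that neuron $s$ receives from $\zeta$. Step 3 then shifts that neuron's input by about $\sqrt L\lambda_s\sigma_s$. The difficulty is that the other signs together cause a much larger shift. We show that they act as independent noise, whatever $\chi$ is.

To state this, define a linear functional on functions of $\xi'$ by
$$\pi_s[\psi]=\mathbb E[h_s(\zeta)\,\sigma_s\,\psi(\xi')],$$
where step 2 is replaced by drawing $\sigma$ uniformly and independently of $(\zeta,\eta)$.

**Lemma 4.5.** *For every $s,u,\xi^0,\chi$ and either layout,*
$$\tfrac12\big(\mathbb E_{\nu_\chi}\widetilde F_s-\mathbb E_{\nu_{-\chi}}\widetilde F_s\big)=\chi_s\,\pi_s[\widetilde F_s]+O(d^{-2k}\alpha_s).$$

**Lemma 4.6.** *For a sufficiently small constant $\tau_0$ and every $s$,*
$$\sum_{\rm layouts}\ \sum_{u\in U_0}\mathbb E_{\xi^0}\big|\pi_s[\widetilde F_s]\big|\ge c\sqrt L\,\lambda_s\alpha_s .$$

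Both are proved in Appendix C.

*Proof of Proposition 4.4.* Sum Lemma 4.6 over $s$, and fix the layout and the $u$ that contribute most. Let $\chi_s(\xi^0)$ be the sign of $\pi_s[\widetilde F_s]$. Consider the two distributions that draw $\xi^0$ uniformly and then draw $\xi'$ from $\nu_{\chi(\xi^0)}$ or from $\nu_{-\chi(\xi^0)}$.

By Lemma 4.5, their expectations of $\widetilde F(u,\cdot)$ differ by at least $c\sqrt L\sum_s\lambda_s\alpha_s$. The error term is negligible because $\lambda_s\ge cd^{-(k+1)/2}$. One of the two distributions therefore gives the stated bound, and both are admissible because of $\eta$.

Given the other coordinates, the density of $\omega$ is a mixture of products $\prod_j(1+\beta_j\omega_j)$. Since $\mathbb E(1+\beta_j\omega_j)^p\le\cosh(p\beta_j)\le e^{p^2\tau^2/2}$, each product has $L^p$ norm at most $e^{p\tau^2d/2}\le e^{pL/32}$. ∎

### 4.3 Proof of Theorems 2.1(a) and 3.1(a)

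Suppose that $\operatorname{err}(F)\le\epsilon$. Let $\mathcal B$ be the set of $\xi$ for which some $(u,\xi)$ with $u\in U_0$ is misclassified. Its uniform measure is at most $|U|\epsilon\le Ce^{-L}$.

Put $G=\sum_uq_u|F(u,\cdot)|$. Pointwise, $G\le\sum_uq_uy_uF(u,\cdot)+2G\mathbf 1_{\mathcal B}$. Hence Lemma 4.2 gives, for every admissible $\nu$,
$$\mathbb E_\nu G\le CH+2\,\mathbb E_\nu[G\mathbf 1_{\mathcal B}].\tag{5}$$
We claim that the last term is $O(H)$ for the distribution in Proposition 4.4.

In case (T), apply Lemma 4.3, and then (5) with the uniform distribution:
$$\|G\|_{L^2}\le C\|G\|_{L^1}\le CH+C\sqrt\epsilon\,\|G\|_{L^2}.$$
For small $\epsilon_0$ this gives $\|G\|_{L^2}\le CH$. Hölder's inequality with exponents $(4,2,4)$ now yields $\mathbb E_\nu[G\mathbf 1_{\mathcal B}]\le Ce^{L/8}He^{-L/4}\le CH$.

In case (N), Khintchine's inequality gives $\|G\|_{L^8}\le C\sum_s\alpha_s$. Hölder's inequality with exponents $(8,8,4/3)$, together with $L\ge2\ln d$, yields
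$$\mathbb E_\nu[G\mathbf 1_{\mathcal B}]\le Ce^{L/4-3L/4}\sum_s\alpha_s\le\frac Cd\sum_s\alpha_s\le CH.$$

In both cases, Proposition 4.4, Lemma 4.2 and (5) give
$$c\sqrt L\sum_s\lambda_s\alpha_s\le|\mathbb E_\nu\widetilde F(u,\cdot)|\le C\,\mathbb E_\nu G+CH\le CD\sqrt m\sum_s\lambda_s\alpha_s.$$
The sum is nonzero, since otherwise $\operatorname{err}(F)\ge1/|U|>\epsilon$. Thus $m\ge c_*L/D^2$ for a constant $c_*\in(0,1]$.

The width $m=\lfloor c_*L/(2D^2)\rfloor$ satisfies (2) in both cases. So with probability $1-o(1)$, no predictor of this width has error at most $\epsilon$. Smaller widths follow by adding neurons with zero coefficients. ∎

## 5 Open problems

We do not know whether the separability threshold divided by $d^k$ converges, even for noisy 2-XOR.

Theorem 3.1 is limited to noisy 2-XOR and to $\epsilon\le d^{-2}$. For larger $k$, the obstacle is that a small perturbation can place the weights on a lattice, and our smoothing estimate is then too weak. It would be interesting to know whether this lets nearby networks outperform their linearization.

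Finally, we do not know the corresponding thresholds for deeper networks.

## A Omitted proofs from Sections 2 and 3

**Proof of Theorem 2.1(b).** Take $P$ homogeneous of degree $k$ with $y_uP(u)\ge1$ on $U$. Let $\Phi_{\mathcal N}$ be the standard normal distribution function. Since $k$ is even, $\Phi_{\mathcal N}^{(k-1)}(0)\ne0$.

Let $z\sim\mathcal N(0,I_r)$. Monomials are linearly independent on the unit ball, so a bounded function supported there can have any prescribed finite list of moments. Choose such a function $\psi:\mathbb R^r\to\mathbb R^r$, orthogonal to all polynomials of degree below $k-1$, with
$$\mathbb E[\psi(z)\langle z,u\rangle^{k-1}]=\nabla P(u)/\Phi_{\mathcal N}^{(k-1)}(0).$$
Set $V_s=(\psi(z_s),0)$, where $z_s$ consists of the first $r$ coordinates of $w_{s,0}$.

For fixed $(u,\xi)$, the summands of $y_uF_V$ are bounded and i.i.d. By Taylor's theorem and $\langle\nabla P(u),u\rangle=kP(u)$, their mean is
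$$y_u\,\mathbb E\Big[\langle\psi(z),u\rangle\,\Phi_{\mathcal N}\Big(\frac{\langle z,u\rangle}{\sqrt N}\Big)\Big]=\frac{k\,y_uP(u)}{(k-1)!\,N^{(k-1)/2}}+O(N^{-k/2})\ge cd^{-(k-1)/2}.$$
Hoeffding's inequality gives $\mathbb E\operatorname{err}(F_V)\le e^{-cm/d^{k-1}}$. By Markov's inequality, $\operatorname{err}(F_V)\le e^{-L}$ with probability at least $1-\delta$. If $L=d$, this is less than the mass of one input, so the error is zero. ∎

**Proof of Corollary 2.2.** For sufficiency, apply Theorem 2.1(b) with $\epsilon=n^{-2}$ and $\delta=1/d$, and take a union bound over the sample.

For necessity, apply Theorem 2.1(a) with $\epsilon=n^{-1/2}$. We may assume $md\le d^{k+1}$. The probability that a homogeneous halfspace in $\mathbb R^{md}$ with error above $\epsilon$ fits the sample is at most $2(2en)^{md}2^{-\epsilon n/2}$ (Blumer et al., 1989). This is $o(1)$ when $n\ge d^{2k+3}$. ∎

**Proof of Theorem 3.1(b).** Add $\pm\rho e_1$ to $w_{s,0}$ if $a_s=1$, and add $\pm\rho e_2$ otherwise, using independent uniform signs. For fixed $x$, the variables $ya_s\langle w_s,x\rangle_+$ are i.i.d. and sub-Gaussian with variance proxy $O(d)$. With $Z\sim\mathcal N(0,d-1)$, their mean is
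$$\tfrac14\mathbb E[(Z+\rho)_++(Z-\rho)_+-2Z_+]=\tfrac14\mathbb E(\rho-|Z|)_+\ge c\rho^2/\sqrt d.$$
So the expected error is at most $e^{-cm\rho^4/d^2}$. Conclude as in Theorem 2.1(b). ∎

**The margin of noisy 2-XOR.** For normalized inputs, $\gamma$ is the largest value of $\min_{(x,y)}y\,\mathbb E_w[\langle\bar v(w),x\rangle\mathbf 1[\langle w,x\rangle>0]]$ over maps with $\|\bar v(w)\|\le1$. Proposition 5.3 of Ji and Telgarsky (2020) gives $\gamma\ge1/(60d)$.

Conversely, let $K_1(t)=t(\frac14+\frac1{2\pi}\arcsin t)$ be the limiting kernel. For two independent examples, put $h=1/(d-1)$ and $t=h\langle\xi,\bar\xi\rangle$. Cauchy–Schwarz gives
$$\gamma^2\le\mathbb E[y\bar yK_1(\langle x,\bar x\rangle)]=\tfrac14\mathbb E[K_1(t+h)+K_1(t-h)-2K_1(t)]=O(d^{-2}),$$
because $|t|\le1/2$ except with exponentially small probability.

## B Omitted proofs from Section 4.1

**Proof of Lemma 4.1.** Gaussian and binomial tail bounds, with a union bound, give the following at initialization. The numbers in (a) are $O(T/\sqrt d)$, each $\|g_s^I\|_1$ is at least $c\sqrt d$, and each $w_{s,0}^I$ has at least $cd$ entries of magnitude in $[1,2]$.

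An allowed perturbation moves $(b_s,g_s)$ by $O(d^{-0.01})$. It changes at most $4d^{0.98}$ entries of $w_{s,0}$ by more than $1/2$. This proves (a) and (b).

With probability $1-o(1)$ we have $\max_sB_s\le T$ and $m\le\sum_sB_s^{2k}\le Cm$, which bounds $\lambda_s$. The matrix $M$ is independent of $\lambda$. For a unit vector $z$, the function $M\mapsto\|\operatorname{diag}(\lambda)Mz\|$ is convex and $\|\lambda\|_\infty$-Lipschitz, with second moment $1$. By Talagrand's concentration inequality for convex functions of signs, it exceeds $2+t\|\lambda\|_\infty$ with probability at most $Ce^{-ct^2}$. Take $t=C\sqrt d$ and a union bound over a $1/2$-net of size $5^N$. ∎

**Proof of Lemma 4.2.** By Lemma 4.1(c), it suffices to bound the contribution of neuron $s$ by $CDB_s^k\alpha_s$. We drop the index $s$.

*First inequality, case (T).* Let $I'$ be a block with one coordinate removed. Let $X=\sum_{j\in I'}g_j\xi_j$, with characteristic function $\varphi(t)=\prod_{j\in I'}\cos(tg_j)$. For $t\ge T$,
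$$\mathbb E_g|\varphi(t)|\le\big(\tfrac12+\tfrac12e^{-2t^2K/N}\big)^{|I'|/2}\le e^{-cT^2}.$$
Hence with probability $1-o(1)$, we have $\int_T^{d^{2k}}|\varphi|\le d^{-k}$ for all $s$ and $I'$.

Esseen's inequality (1966) states that $\sup_z\mathbb P(|X+z|\le h)\le Ch\int_0^{1/h}|\varphi|$. For $h=d^{-k}$, the right side is $O(d^{-k})$ by (3) and the preceding bound.

Let $S^*$ be defined as $S$, with $d^{2k}$ in place of $T$. The usual tail estimate for the sine integral gives
$$|\mathbf 1[z>0]-S^*(z)|\le C\,\mathbf 1[|z|\le d^{-k}]+Cd^{-k}.$$
Also $|\mathbb E(S^*-S)(X+z)|\le\int_T^{d^{2k}}|\varphi|$. Therefore $|\mathbb P(X+z>0)-\mathbb ES(X+z)|\le Cd^{-k}$ for all $z$.

Apply this to each term of $\langle p,u\rangle+\sum_jv_j\xi_j$, choosing $I'\subset I$ to omit $j$ when $j\in I$. The total error is at most $Cd^{1/2-k}\alpha\le CD\alpha$.

*First inequality, case (N).* We have $z_+-R(z)=-\frac1\pi\int_T^\infty t^{-2}\cos(tz)\,dt$. So it suffices to prove
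$$\int_T^\infty t^{-2}\prod_{j\in I}|\cos tg_j|\,dt\le C/d.$$
Keep only the $n'\ge cd$ coordinates supplied by Lemma 4.1(b). By the AM–GM inequality, the product is at most the average of $|\cos tg_j|^{n'}$ over these coordinates.

On $[T,\pi/(2|g_j|)]$, this power is at most $e^{-ct^2}$. On the period centered at $l\pi/|g_j|$, for $l\ge1$, its integral is $O(1)$, while $t^{-2}\le C/(l^2d)$. Summing over $l$ proves the bound.

*Second inequality.* By the first inequality we may replace $F$ with $\widetilde F$. The terms arising outside the integrals in (4) are affine in $u$, so (1) removes them. By (1) and Taylor's theorem, for $t\geq0$,
$$\Big|\sum_uq_uy_ue^{it\langle b,u\rangle}\Big|\le C(t\|b\|)^k,\qquad\Big|\sum_uq_uy_u\langle p,u\rangle e^{it\langle b,u\rangle}\Big|\le C\|p\|(t\|b\|)^{k-1}.$$
By (3),
$$|\mathbb E_Ie^{it\langle g,\xi\rangle}|\le e^{-t^2/3},\qquad|\mathbb E_I\langle v,\xi\rangle e^{it\langle g,\xi\rangle}|\le\sqrt d\,\|v\|e^{-t^2/3}.$$
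Now integrate in $t$. In case (T) the result is $C(\|p\|\|b\|^{k-1}+\sqrt d\|v\|\|b\|^k)$, and $\|b\|\le CB/\sqrt d$. In case (N) it is $C\alpha\|b\|^2$, and $\|b\|\le C\rho B/\sqrt d$. Both are at most $CDB^k\alpha$. ∎

We use the following form of the central limit theorem twice.

**Lemma B.1.** *Consider sequences of vectors $g,v$ with $\|g\|$ tending to a positive limit, $\|g\|_\infty\le\mu\to0$, $\|v\|\le1$ and $v\perp g$. Let $(\xi_j,\bar\xi_j)$ be i.i.d. pairs of uniform signs with a fixed correlation. Along a subsequence, $(\langle g,\xi\rangle,\langle g,\bar\xi\rangle)$ and $(\langle v,\xi\rangle,\langle v,\bar\xi\rangle)$ converge jointly, in law and in all moments, to two independent pairs. The first pair is Gaussian.*

*Proof.* At most $1/\mu$ coordinates have $|v_j|>\sqrt\mu$, and they contribute at most $\mu$ to $\|g\|^2$. On the other coordinates, both vectors have vanishing entries and vanishing inner product, so Lindeberg's theorem gives independent Gaussian pairs. The contribution of the large entries of $v$ is independent of these. Khintchine's inequality gives tightness and convergence of moments. ∎

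**Proof of Lemma 4.3.** Fix $u$ and put $\bar\alpha_s^2=\langle p_s,u\rangle^2+\|v_s\|^2$. Let $\Pi$ project onto Fourier–Walsh degrees $\ell$ and $\ell+1$, and let $\Pi'$ project onto degrees at least $\ell$.

*Distinct neurons.* Let $\phi_s=\mathbf 1[Z_s>0]$. For $t=\langle\xi,\bar\xi\rangle/N$, averaging over the initialization gives
$$\mathbb E\,\phi_s(\xi)\phi_s(\bar\xi)=\frac14+\frac1{2\pi}\arcsin\frac{\|u\|^2+Nt}{\|u\|^2+N}=\sum_lc_lt^l,$$
with $c_l\ge0$ and $\sum_lc_l=1/2$. Thus $\mathbb E\hat\phi_s(Q)^2=\sum_lc_lP_l(Q)$. Here $P_l(Q)$ is the probability that $Q$ is the set of letters of odd multiplicity in a uniform word from $[N]^l$.

Deleting two elements from $Q$ cannot decrease $P_l(Q)$, because exchanging the first occurrence of either letter for the other is an injection. By symmetry, $P_l(Q)\le\binom N{|Q|}^{-1}$. Together these give $\mathbb E\hat\phi_s(Q)^2\le Cd^{1-\ell}$ whenever $|Q|\ge\ell-1$.

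Different Fourier coefficients of $\phi_s$ are uncorrelated, since the law of $g_s$ is invariant under sign changes. Let each of $A,A'$ be either $1$ or a coordinate of $\xi$. For $s\ne s'$, independence and Parseval's identity give
$$\mathbb E\langle\Pi(A\phi_s),\Pi(A'\phi_{s'})\rangle^2\le Cd^{1-\ell},$$
and the same holds for $\Pi'$. With probability $1-o(1)$, all these inner products have magnitude at most $d^{-10k}$. The cross terms in $\|\Pi F\|_{L^2}^2$ and $\|\Pi'F\|_{L^2}^2$ then total $O(md^{1-10k})\sum_s\bar\alpha_s^2=o(1)\sum_s\bar\alpha_s^2$.

*One neuron.* Clearly $\|\Pi'F_s\|_{L^2}\le\bar\alpha_s$. We claim that $\|\Pi F_s\|_{L^2}\ge c\bar\alpha_s$.

Take any sequence of instances with $d\to\infty$ and $\bar\alpha_s=1$. Write the affine factor of $F_s$ as
$$A_0+A_1\frac{\langle g_s,\xi\rangle}{\|g_s\|}+\langle v^\perp,\xi\rangle,\qquad v^\perp\perp g_s,\quad A_2=\|v^\perp\|.$$
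Pass to a subsequence along which the unit vector $(A_0,A_1,A_2)$ converges. By Lemma B.1, for each $\varrho\in(0,1)$ the noise stability $\sum_l\varrho^l\|F_s^{=l}\|_{L^2}^2$ converges to
$$\mathbb E\big[\big((A_0+A_1Z)(A_0+A_1\bar Z)+\varrho A_2^2\big)\mathbf 1[Z>0,\bar Z>0]\big],$$
where $Z,\bar Z$ are $\varrho$-correlated standard Gaussians. The coefficients of these power series are bounded, so they converge too.

Let $\mathsf s_l$ and $\mathsf r_l$ be the normalized Hermite coefficients of the step function and the ReLU. For $l\ge2$, $\mathsf s_l\ne0$ exactly when $l$ is odd, and $\mathsf r_l\ne0$ exactly when $l$ is even. Since $\ell$ is even,
$$\|\Pi F_s\|_{L^2}^2\to A_0^2\mathsf s_{\ell+1}^2+A_1^2\mathsf r_\ell^2+A_2^2\mathsf s_{\ell-1}^2\ge c.$$
This proves the claim.

*Conclusion.* The two parts give $\|\Pi'F\|_{L^2}\le C\|\Pi F\|_{L^2}$. Polynomials $P$ of degree $l$ satisfy $\|P\|_{L^4}\le3^{l/2}\|P\|_{L^2}$ (O'Donnell, 2014, Chapter 9). By duality and Hölder's inequality,
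$$\|F\|_{L^2}\le C\|F^{\le\ell+1}\|_{L^2}\le C\|F\|_{L^{4/3}}\le C\|F\|_{L^1}^{1/2}\|F\|_{L^2}^{1/2}.\qquad∎$$

## C Omitted proofs from Section 4.2

Until $\tau_0$ is fixed in the proof of Lemma 4.6, the constants do not depend on it. In this appendix, $n=2\lceil T^3\rceil$ and $J=64n^2$.

Half the change in $\beta_j$ when $\sigma_s$ goes from $-1$ to $1$ is
$$\Delta_{sj}=\tau M_{sj}\sin(\lambda_s)\cos\Big(\sum_{s'\ne s}\lambda_{s'}M_{s'j}\sigma_{s'}\Big).\tag{6}$$

**Lemma C.1.** *For uniform $\sigma$, any vector $z$ and any $p\ge1$, $\ (\mathbb E|\langle z,\beta(\sigma)\rangle|^p)^{1/p}\le C\tau_0\sqrt p\,\|z\|$.*

*Proof.* The function $Y=\langle z,\beta\rangle$ is odd in $\sigma$, so it has mean zero. With $P_j=\sum_s\lambda_sM_{sj}\sigma_s$, we have $\Delta_{sj}=\tau\lambda_sM_{sj}\cos P_j+O(\tau\lambda_s^2)$. Hence
$$\Big(\sum_s\Big(\sum_jz_j\Delta_{sj}\Big)^2\Big)^{1/2}\le\tau\big(\|\operatorname{diag}(\lambda)M\|_{\rm op}+C\sqrt d\|\lambda\|_\infty\big)\|z\|\le C\tau_0\|z\|.$$
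The last step uses Lemma 4.1(c) and $\sqrt L\|\lambda\|_\infty=o(1)$, which follows from (2).

If the squared changes of $Y$ under single sign flips always sum to at most $v$, then $\mathbb P(|Y-\mathbb EY|>t)\le2e^{-t^2/v}$ (Boucheron et al., 2013, Theorem 5.3). Integrating this tail proves the lemma. ∎

The next lemma shows that small sets of the signs $\sigma_s$ are almost independent.

**Lemma C.2.** *Restrict all vectors to one block, and let $\zeta$ be uniform on that block. If $|t|\le T+1$, $s\notin Q$ and $1\le|Q|\le J$, then*
$$\Big|\mathbb E\,e^{it\langle g_s,\zeta\rangle}\prod_{s'\in Q}\sin\langle g_{s'},\zeta\rangle\Big|\le3\mu^{|Q|/4}.$$

*Proof.* For $z\in\{\pm1\}^Q$, put $Y_j(z)=tg_{sj}+\sum_{s'\in Q}z_{s'}g_{s'j}$ and $\phi(z)=\prod_j\cos Y_j(z)$. Expanding the sines into exponentials shows that the left side equals $|\hat\phi(Q)|$.

The norm $\|\phi\|_*=\sum_{A\subseteq Q}|\hat\phi(A)|\mu^{-|A|/4}$ is submultiplicative. Lemma 4.1(a) gives
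$$\max_j\|Y_j\|_*\le T^C\mu^{3/4},\qquad\sum_j\|Y_j\|_*^2\le T^C\mu^{-1/2},$$
so $\sum_j\|Y_j\|_*^4=o(1)$. It also shows that $\sum_jY_j^2$ is a nonnegative constant plus a function of norm at most $T^C\mu^{1/2}$.

The power series $\ln\cos x=-x^2/2+O(x^4)$ now gives $\phi=e^{-c_0+\psi}$, with $c_0\ge0$ and $\|\psi\|_*\le1$. Therefore $\|\phi\|_*\le e$, which proves the bound. ∎

Limited independence is enough to determine the relevant values of the characteristic function of $\omega$. Write
$$\Phi_\theta(\beta)=\prod_j(\cos\theta_j+i\beta_j\sin\theta_j),\qquad\text{so that}\qquad\mathbb E[e^{i\langle\theta,\omega\rangle}\mid\sigma]=\Phi_\theta(\beta(\sigma)).$$

**Lemma C.3.** *Fix one sign $\sigma_s$, and let $\|\theta\|\le2T$. If every $J$ of the other signs are jointly uniform, then $\mathbb E\,\Phi_\theta(\beta(\sigma))$ is within $d^{-10k}$ of its value when all the other signs are jointly uniform.*

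*Proof.* A monomial of degree at most $n$ in $\beta(\sigma)$ is a combination of functions $e^{i\langle z,\sigma\rangle}$ with $\|z\|\le n$, of total absolute weight at most one. Expand each exponential to degree $J-1$ in the free signs. The two distributions agree on the polynomial part. Under each, the expected remainder has magnitude at most $(n\sqrt J)^J/J!\le e^{-J}$.

It follows that the two expectations differ by at most $e^{-n}$ for every polynomial in $\beta$ of degree at most $n$ whose absolute coefficients sum to at most $(d+1)^n$.

Let $Y=\frac12\sum_j\beta_j\sin2\theta_j$. For complex $z$,
$$|\cos\theta_j+iz\beta_j\sin\theta_j|^2\le1-\operatorname{Im}(z)\beta_j\sin2\theta_j+|z|^2\theta_j^2,$$
and so $|\Phi_\theta(z\beta)|\le\exp(|\operatorname{Im}z||Y|+2|z|^2T^2)$.

Let $\Phi_\theta^{<n}$ be the part of $\Phi_\theta$ of degree below $n$. Apply Taylor's theorem on $z\in[0,1]$, bounding the $n$-th derivative by Cauchy's estimate on circles of radius $\min\{n/|Y|,e^2\}$. This gives
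$$|\Phi_\theta(\beta)-\Phi_\theta^{<n}(\beta)|\le e^{CT^2}\big(e^{-n}+(eY/n)^n\big).$$
Both $\Phi_\theta^{<n}$ and $(eY/n)^n$ are polynomials of the kind treated above. Under the uniform distribution with $\sigma_s$ fixed, Lemma C.1 gives $\mathbb E(eY/n)^n\le2(CT/\sqrt n)^n\le e^{-n}$. The total error is thus $O(e^{CT^2-n})$, which is at most $d^{-10k}$. ∎

**Proof of Lemma 4.5.** First let $\psi=A\,e^{it\langle g_s',\xi'\rangle}$, where $|t|\le T$ and $A$ is either $1$ or a coordinate of $\xi'$. We show that
$$\tfrac12(\mathbb E_{\nu_\chi}\psi-\mathbb E_{\nu_{-\chi}}\psi)=\chi_s\pi_s[\psi]+O(d^{-10k}).\tag{7}$$

The factor depending on $\eta$ is independent of everything else and bounded by one, so we may drop it. Write the rest as $\psi_1(\zeta)\psi_2(\omega)$, and write $\mathbb E[\psi_2\mid\sigma]=\Psi_0(\sigma_{-s})+\sigma_s\Psi_1(\sigma_{-s})$. Conditional independence gives
$$\mathbb E_{\nu_\chi}[\psi_1\psi_2]=\mathbb E[\psi_1\Psi_0]+\chi_s\,\mathbb E[\psi_1h_s\Psi_1].$$
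So (7) follows once we prove, for $\phi\in\{\psi_1,\psi_1h_s\}$ and $\Psi\in\{\Psi_0,\Psi_1\}$, that
$$\mathbb E[\phi\Psi]=\mathbb E\phi\cdot\mathbb E_{\rm unif}\Psi+O(d^{-10k}).\tag{8}$$

The function $\phi$ is a product over the $\ell$ blocks of $\zeta$, with factors bounded by one. Lemma C.2 applies to all blocks except possibly the one containing $A$. A factor from $h_s$ only replaces $t$ by $t\pm1$. Writing $\sigma_Q=\prod_{s'\in Q}\sigma_{s'}$, we obtain
$$\sum_{\substack{Q\not\ni s\\1\le|Q|\le J}}|\mathbb E[\phi\,\sigma_Q]|\le3^{\ell}\big((1+\mu^{(\ell-1)/4})^m-1\big)=O(d^{-10k}),$$
since $\mu^{(\ell-1)/4}\le d^{-12k}$. The same bound holds for $\phi=1$.

Reweight the joint law of $(\zeta,\sigma)$ by one of $1$, $2+\operatorname{Re}\phi$ and $2+\operatorname{Im}\phi$, and normalize. Let $m_Q$ be the resulting mean of $\sigma_Q$, for $Q$ in the sum above. Then $\delta':=\sum_Q|m_Q|=O(d^{-10k})$.

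Add the nonnegative function $\delta'-\sum_Qm_Q\sigma_Q$ to the density of $\sigma_{-s}$, and divide by $1+\delta'$. This changes the law by at most $\delta'$ in total variation, and makes every $J$ signs jointly uniform.

Lemma C.3 now applies to $\Psi$. If $A=\omega_j$, use $\omega_j=(e^{i\omega_j}-e^{-i\omega_j})/(2i\sin1)$ to reduce to the frequencies $\theta=tg_s^\omega\pm e_j$. Thus each reweighted mean of $\Psi$ is $\mathbb E_{\rm unif}\Psi+O(d^{-10k})$. A linear combination of these three statements is (8).

Finally, expand $\widetilde F_s$ using (4). Since $|Z_s|\le C\sqrt d$ and the affine factor in case (T) is $O(\sqrt d\,\alpha_s)$, the frequencies $t<d^{-4k}$ contribute $O(d^{1-4k}\alpha_s)$ pointwise. For the other frequencies, integrate (7) against $1/t$ or $1/t^2$. The terms without an exponential are covered by (7) at $t=0$. The total error is $O(d^{-2k}\alpha_s)$. ∎

**Proof of Lemma 4.6.** We drop the index $s$ from $b,g,p,v$. Put $\Gamma=\tau\sqrt d\,\lambda_s=\tau_0\sqrt L\,\lambda_s$ and $X=\langle g',\xi'\rangle$. Define
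$$\kappa(z)=\frac{\pi_s[S(z+X)]}\Gamma,\qquad\kappa_{v'}(z)=\frac{\pi_s[\langle v',\xi'\rangle S(z+X)]}\Gamma,\qquad\Lambda(z)=\frac{\pi_s[R(z+X)]}\Gamma.$$

*Step 1: the factors of $\pi_s$.* The functional $\pi_s$ factors over blocks. We compute each factor on an exponential with $|t|\le T$, with and without a linear multiplier. Vectors are restricted to the block in question.

For a block of $\zeta$, put $Y=\langle g,\zeta^l\rangle$. The factor is $\mathbb E[e^{itY}\sin Y]=i\,\mathbb E[\sin Y\sin tY]$, of modulus at most $\min\{1,2|t|\}$. By the central limit theorem it tends to $ie^{-(1+t^2)/2}\sinh t$. With a multiplier $\langle v,\zeta^l\rangle$, its modulus is at most $\|v\|$.

For $\eta$, the factor tends to $e^{-t^2/2}$ and is at most $e^{-t^2/3}$. With a multiplier, (3) bounds it by $\sum_j|v_jtg_j|e^{-t^2/3}\le2|t|\|v\|e^{-t^2/3}$.

For $\omega$, identify a function $\phi(\omega)$ with its multilinear extension. Let $\bar\beta$ be uniform on the segment between the two values of $\beta(\sigma)$ with $\sigma_s=\pm1$. Then
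$$\mathbb E[\sigma_s\phi(\omega)]=\mathbb E\sum_j\Delta_{sj}\,\partial_j\phi(\bar\beta),\qquad|\Delta_{sj}|\le\Gamma/\sqrt d.$$

Put $\theta=tg$. For $\phi=\langle v,\omega\rangle e^{i\langle\theta,\omega\rangle}$, we have $|\partial_j\phi|\le|v_j|+|\theta_j||\langle v,\omega\rangle|$ on the cube. When $\omega$ has means $\bar\beta$, Lemma C.1 gives $\mathbb E|\langle v,\omega\rangle|\le\|v\|+\mathbb E|\langle v,\bar\beta\rangle|\le C\|v\|$. So this factor has modulus at most $C\Gamma\|v\|(1+|t|)$.

For $\phi=e^{i\langle\theta,\omega\rangle}$, we have $\partial_j\phi(\bar\beta)=i\theta_j(\Phi_\theta(\bar\beta)+O(T\mu))$. Moreover,
$$\cos\theta_j+i\bar\beta_j\sin\theta_j=e^{i\bar\beta_j\theta_j-\theta_j^2/2}+O(\tau^2\theta_j^2+|\theta_j|^3),$$
and both the left side and the exponential have modulus at most one. Multiplying over $j$ and using Lemma C.1 gives $\mathbb E|\Phi_\theta(\bar\beta)-e^{-t^2/2}|\le C\tau_0(1+t^2)$. By (6), the factor therefore equals
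$$i\Gamma t\big(c_se^{-t^2/2}+O(\tau_0(1+t^2))\big),\qquad c_s=\frac{\sin\lambda_s}{\lambda_s}\cdot\frac{\langle M_s^\omega,g^\omega\rangle}{\sqrt d}\prod_{s'\ne s}\cos\lambda_{s'}.$$
Here $c\le c_s\le C$, by Lemma 4.1(b) and $\prod_{s'}\cos\lambda_{s'}\ge1-\|\lambda\|^2/2=1/2$.

*Step 2: the functions $\kappa$, $\kappa_{v'}$ and $\Lambda$.* Insert these factors into (4), splitting $v'$ by blocks. Some block of $\zeta$ always carries no multiplier. That block removes the constant $1/2$ in $S$ and cancels the singularity $1/t$. The block $\eta$ supplies Gaussian decay in $t$. Hence $\kappa$ is bounded by $C$ and $C$-Lipschitz, and the same holds for $\kappa_{v'}$ with constant $C\|v'\|$.

Since $4$ divides $\ell$, dominated convergence gives
$$\kappa(0)=\frac{c_s}\pi\int_0^\infty\big(e^{-(1+t^2)/2}\sinh t\big)^\ell e^{-t^2}\,dt+O(\tau_0)+o(1).$$
Fix $\tau_0$ small enough that $\kappa(0)\ge c$. The identities following (4) now give
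$$\Lambda'=\kappa\ge c\ \text{ on }[-c,c],\qquad\Lambda(z)=z\kappa(z)+\kappa_{g'}(z)+o(1)\ \text{ uniformly in }z.\tag{9}$$

*Step 3: averaging over $\xi^0$.* Put $Z^0=\langle b,u\rangle+\langle g^0,\xi^0\rangle$. It converges in law to $Z\sim\mathcal N(0,\ell+3)$. By (9), $|\Lambda|$ is bounded below on one of two fixed intervals, so
$$\mathbb E|\Lambda(Z^0)|\ge c.\tag{10}$$
In case (N), $\pi_s[\widetilde F_s]=\Gamma a_s\Lambda(Z^0)$, and the lemma follows.

In case (T),
$$\pi_s[\widetilde F_s]/\Gamma=(\langle p,u\rangle+\langle v^0,\xi^0\rangle)\,\kappa(Z^0)+\kappa_{v'}(Z^0).\tag{11}$$
Suppose the lemma fails. Then there is a sequence of instances with $d\to\infty$ and $\alpha_s=1$ along which (11) tends to zero in $L^1$, for both layouts and all $u\in U_0$.

For each layout, write $v^0=\vartheta g^0+v^\perp$ with $v^\perp\perp g^0$. Pass to a subsequence along which $p$ and $\vartheta$ converge, and $\kappa$ and $\kappa_{v'}$ converge locally uniformly. The latter is possible by Step 2 and the Arzelà–Ascoli theorem. By Lemma B.1, we may also assume that $(Z^0,\langle v^\perp,\xi^0\rangle)$ converges to an independent pair $(Z,Y)$. The limits satisfy
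$$(\langle p,u\rangle+\vartheta Z+Y)\,\kappa(Z)+\kappa_{v'}(Z)=0\quad\text{almost surely, for all }u\in U_0.$$

Since $\kappa\ne0$ near zero, independence forces $Y$ to be constant. Its variance is $\lim\|v^\perp\|^2$, so $v^\perp\to0$. Comparing $u$ with $-u$ gives $p\to0$, because $p\in\operatorname{span}U_0$.

The coordinate sets of $\xi^0$ in the two layouts cover all noise coordinates and share the middle block. The two limiting values of $\vartheta$ therefore agree, and $v-\vartheta g\to0$. As $\alpha_s=1$, we have $\vartheta\ne0$.

By (9) and the linearity of $\kappa_{v'}$ in $v'$, expression (11) now equals $\vartheta\Lambda(Z^0)+o(1)$ in $L^1$. This contradicts (10). ∎
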